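# The LP Relaxation of Half-Plane Cover Is as Hard as General Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smallest cover of points in the plane by given lower half-planes can be found in $O(n\log n)$ time. We show that the LP relaxation of this problem is nevertheless as hard as general linear programming, even with unit costs. A linear program of size $\sigma$ reduces, in linear time on a RAM, to an instance with $O(\sigma)$ points and half-planes given by coordinates of $O(\log\sigma)$ bits. The same holds for packing, for unit disks, and for facility location in the plane with non-uniform opening costs and $\ell_1$, $\ell_\infty$ or rounded Euclidean distances. All these relaxations are P-complete. Thus the hardness results of Průša and Werner for set cover, set packing and facility location extend to dimension two. In dimension one, the relaxations have integral optima.

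## 1 Introduction

Many covering and location problems are solved approximately by computing a solution to an LP relaxation and rounding it. Průša and Werner [11, 12] showed that the first step, if done exactly, admits no shortcut. The general LP reduces in linear time to the relaxations of set cover, set packing, facility location and several other NP-hard problems. Their instances are arbitrary sparse hypergraphs, whereas the instances met in applications are often geometric.

Take, for example, *half-plane cover*: given $n$ points and lower half-planes, choose the fewest half-planes that cover all points. This problem can be solved in $O(n\log n)$ time [14]. Its relaxation, like that of covering by disks, can be approximated in nearly linear time without writing down the constraint matrix [1, 2, 3]. One might expect the relaxation to be easy to solve exactly too. At least, one might expect that drawing a linear program in the plane costs a quadratic number of crossing gadgets. Indeed, set systems of disks are closely tied to planar graphs [8], and the reductions to planar labeling problems in [9, 10] take quadratic time.

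We prove that a linear number of objects suffices. The general LP reduces in linear time to the relaxation of half-plane cover with unit costs. This relaxation is also P-complete, while the integer problem is solvable in logarithmic space. The results carry over to packing and to unit disks. The construction loses only a polynomial factor in accuracy with respect to the normal form of [11]. It also gives an unconditional lower bound: optimal fractional covers may need exponentially large denominators.

Metric facility location is the one problem for which the reduction in [11] takes quadratic time. We give a linear-time reduction for instances specified by coordinates. A shortest-path metric would also give a compact input, so the point here is that the plane suffices. The opening costs are not uniform.

Throughout, a geometric instance is given by coordinates. Its constraint matrix is dense, and we claim nothing about running times measured in the size of that matrix.

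The closest earlier work is [11]. We take from it the normal form of a linear program and the idea of a threshold that is attained only when all constraints are active. Other special linear programs known to encode every LP are two-commodity flow [5, 6] and three-way transportation [4]. General packing LPs are P-complete [13] and conditionally hard to solve accurately [7]. We know of no earlier result of this kind for half-planes or disks.

In §2, we encode a system of equations by four ordered sets and a two-parameter family of ranges. In §3, we draw this structure in the plane and remove the costs. The main theorems are collected in §4.

## 2 Linear Feasibility on Four Chains

The *linear programming problem* asks whether a system of rational linear inequalities, which may include a bound on an objective, has a solution. Its size $\sigma$ is the total bit length of its non-zero coefficients. Time is measured on a RAM with words of logarithmic length, so that an index fits in a word. Counted in bits, our outputs have length $O(\sigma\log\sigma)$.

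Our starting point is the system

$$\sum_{i\in s}x_i=1\quad(s\in S),\qquad x_1,\dots,x_n\ge0,\tag{2.1}$$

where $S=(s_1,s_2,\dots)$ is a non-empty list of subsets of $\{1,\dots,n\}$, each with one, two or three elements. We assume that every variable occurs in some equation. Put $N=\sum_{s\in S}(|s|+1)$, so that $n\le N$ and $2\le 2|S|\le N$.

**Theorem 2.1** ([11], Theorems 2.4 and 2.5 and system (2.7)). *The linear programming problem reduces in linear time to feasibility of (2.1), with $N=O(\sigma)$. Feasibility of (2.1) is P-complete under log-space reductions.*

### 2.1 From Equations to Ranges.

Consider a finite set $P$ partitioned into four *chains* $A,B,U,V$, in which each element $e$ has an odd integer *height* $h(e)$. Two even integers $a,b$, with *slope* $\lambda=b-a$, define the *range*

$$\begin{aligned}R(a,b)={}&\{e\in A\mid h(e)<a\}\cup\{e\in B\mid h(e)<b\}\\&\cup\{e\in U\mid h(e)<\lambda\}\cup\{e\in V\mid h(e)<-\lambda\}.\end{aligned}\tag{2.2}$$

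For $y\in\mathbb R_+^P$, the *mass* of $R\subseteq P$ is $y(R)=\sum_{e\in R}y(e)$. We call $y$ *balanced* for a list of ranges if all of them have the same mass.

We will express each equation as the difference of two nearly equal ranges. Chains $U$ and $V$ will absorb the differences between ranges that belong to different equations.

Chain $A$ has elements $p_0,\dots,p_n$, which stand for the right-hand side and the variables. Chain $B$ has an element $q_{ki}$ for each occurrence $i\in s_k$. With $\Lambda=20(n+1)$, set

$$h(p_i)=20i+1,\qquad h(q_{ki})=\Lambda k+2r-1,$$

where $r\in\{1,2,3\}$ is the position of $i$ in $s_k$.

A *test* is a pair $(k,i)$ with $i\in s_k\cup\{0\}$. It stands for the equation

$$y(p_i)=y(Q_{ki}),\qquad Q_{ki}=\begin{cases}\{q_{ki}\}&\text{if }i\ne0,\\ \{q_{kl}\mid l\in s_k\}&\text{if }i=0.\end{cases}\tag{2.3}$$

There are $N$ tests, and the numbers $\Lambda k-20i$ are distinct positive multiples of 20. Call them $\mu_1<\dots<\mu_N$, number the tests accordingly, and put $\mu_0=0$. The remaining chains are $U=\{u_1,\dots,u_N\}$ and $V=\{v_1,\dots,v_N\}$, with

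$$h(u_j)=\mu_j+7,\qquad h(v_j)=3-\mu_j.$$

For the $j$th test $(k,i)$, let $(b^-,b^+)=(2r-2,2r)$ if $i\neq0$, with $r$ as above, and $(b^-,b^+)=(0,6)$ if $i=0$. The list $\mathcal R$ consists of the $m=3N+1$ ranges

$$\begin{aligned}R_j&=R(20i+2,\ \Lambda k+b^-),&&j=1,\dots,N,\\ R'_j&=R(20i,\ \Lambda k+b^+),&&j=1,\dots,N,\\ Z_j&=R(-\mu_j-8,\ 0),&&j=0,\dots,N.\end{aligned}$$

Fix an integer $X=O(N^2)$ that exceeds every $|h(e)|$ and every $|a|,|b|,|\lambda|$ in this list.

By (2.2), $Z_j=\{u_1,\dots,u_j,v_{j+1},\dots,v_N\}$. The slopes of $R_j$ and $R'_j$ lie in $[\mu_j-2,\mu_j+6]$, so both ranges meet $U\cup V$ in $\{u_1,\dots,u_{j-1},v_{j+1},\dots,v_N\}$. Moreover, $R_j\setminus R'_j=\{p_i\}$ and $R'_j\setminus R_j=Q_{ki}$. Writing $T_j=R_j\cap(A\cup B)$, we get

$$\begin{aligned}y(R_j)-y(R'_j)&=y(p_i)-y(Q_{ki}),\\ y(Z_{j-1})-y(R_j)&=y(v_j)-y(T_j),\\ y(Z_j)-y(R_j)&=y(u_j)-y(T_j).\end{aligned}\tag{2.4}$$

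**Example 1.** *For the system $x_1=1$, the ranges $Z_0,R_1,R'_1,Z_1,R_2,R'_2,Z_2$ are*

$$\{v_1,v_2\},\ \{p_0,p_1,v_2\},\ \{p_0,q_{11},v_2\},\ \{u_1,v_2\},\ \{p_0,u_1\},\ \{q_{11},u_1\},\ \{u_1,u_2\}.$$

*Up to scale, the only balanced vector gives mass 2 to $u_1,v_1$ and mass 1 to the other elements.*

### 2.2 Balanced Vectors.

We decode a vector $y$ by

$$x_i=y(p_i)/y(p_0).\tag{2.5}$$

**Lemma 2.1.** *Let $y\in\mathbb R_+^P$ be non-zero. Suppose that the masses of any two ranges of $\mathcal R$ differ by at most $\delta$, where $0\le\delta\le y(P)/(12N^2)$. Then $y(p_0)>0$, and (2.5) satisfies each equation of (2.1) with error at most $48N^2\delta/y(P)$.*

*Proof.* Let $y_0=y(p_0)$. By (2.4), each equation (2.3) holds with error at most $\delta$. Hence $y(B)\le|S|(y_0+\delta)$ and $y(A)\le y_0+y(B)+n\delta$, which gives $y(A\cup B)\le2N(y_0+\delta)$. By (2.4) again, each of the $2N$ elements of $U\cup V$ has mass at most $y(A\cup B)+\delta$. Therefore

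$$y(P)\le(4N^2+4N)(y_0+\delta)\le6N^2(y_0+\delta),$$

and so $y_0\ge y(P)/(12N^2)$. The at most four tests that belong to $s\in S$ give $|\sum_{i\in s}y(p_i)-y_0|\le4\delta$. Divide by $y_0$. □

**Proposition 2.1.** *Formula (2.5) is a bijection from the non-zero balanced vectors, taken up to scale, to the solutions of (2.1). For each such vector, the common mass $\theta$ of the ranges satisfies $0<2\theta\le y(P)$.*

*Proof.* By Lemma 2.1 with $\delta=0$, formula (2.5) yields a solution. By (2.4), $y$ is balanced iff it satisfies (2.3) and $y(u_j)=y(v_j)=y(T_j)$ for all $j$. Thus each solution $x$ comes from exactly one balanced vector with $y(p_0)=1$.

Since $p_0\in R_1$, we have $\theta>0$. Since $Z_0$ and $Z_N$ are disjoint, $2\theta\le y(P)$. □

In particular, (2.1) is feasible iff some $y\ge0$ gives mass 1 to every range of $\mathcal R$.

## 3 Reductions to LP Relaxations in the Plane

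### 3.1 Half-Plane Cover and Packing.

Points have coordinates $(\xi,\eta)$, and a *lower half-plane* is a set $\{\eta<s\xi+t\}$. In our instances no point lies on a boundary line, so closed half-planes would do equally well.

The standard duality sends the point $(\xi,\eta)$ to the lower half-plane with slope $\xi$ and intercept $-\eta$, and the half-plane $\{\eta<s\xi+t\}$ to the point $(s,-t)$. It preserves containment. We may therefore put the variables on a set $E$ of points and the constraints on a list $\mathcal H$ of half-planes. The relaxations of set cover and set packing then read

$$\min\Big\{\sum_{e\in E}c_e\,y(e)\ \Big|\ y\ge0,\ y(H\cap E)\ge1\ \ (H\in\mathcal H)\Big\},\tag{3.1}$$

$$\max\Big\{\sum_{e\in E}c_e\,y(e)\ \Big|\ y\ge0,\ y(H\cap E)\le1\ \ (H\in\mathcal H)\Big\}.\tag{3.2}$$

#### 3.1.1 Arbitrary Costs.

Place an element of height $h$ at

$$(-X,Xh),\qquad(0,h),\qquad(1,h),\qquad(X,Xh)\tag{3.3}$$

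according as it belongs to $V$, $A$, $B$ or $U$.

**Lemma 3.1.** *For each range $R(a,b)$ of $\mathcal R$, the half-plane $\{\eta<\lambda\xi+a\}$ contains exactly the points of $R(a,b)$. Every point has vertical distance at least 1 from its boundary.*

*Proof.* For $A$ and $B$, the condition is $h<a$ and $h<b$, respectively. For $U$ it is $h-\lambda<a/X$, and for $V$ it is $h+\lambda<a/X$. As $h\pm\lambda$ is odd and $|a/X|<1$, these agree with (2.2). Equality never occurs, and all vertical distances are integers. □

This already gives a reduction with costs, as in [11, Proposition 3.1]. If $c_e$ is the number of ranges containing $e$, the objective is $\sum_{R\in\mathcal R}y(R)$. Hence (3.1) and (3.2) have optimal value $m$ iff (2.1) is feasible.

#### 3.1.2 Unit Costs.

For unit costs, we need positive weights on the ranges under which every point is covered with total weight exactly 1. We will level the coverage by adding prefixes and suffixes of the left-to-right order. New points will keep these additional ranges from restricting the solutions.

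List $P$ as $e_1,\dots,e_\nu$, taking the chains in the order $V,A,B,U$ and each chain by increasing height. Add two elements $e_0,e_{\nu+1}$. Let $d_l$ be the number of ranges of $\mathcal R$ that do not contain $e_l$ for $1\le l\le\nu$, and let $d_0=d_{\nu+1}=0$. With $z_+=\max\{z,0\}$, put

$$D=\sum_{l=1}^{\nu+1}(d_l-d_{l-1})_+=\sum_{l=1}^{\nu+1}(d_{l-1}-d_l)_+,\qquad K=D+m.$$

Along each chain, $d_l$ is non-decreasing and lies in $[0,m]$, and not all $d_l$ vanish. Hence $1\le D\le4m$ and $K=O(N)$.

For each $l=1,\dots,\nu+1$, take

- $3(d_{l-1}-d_l)_+$ copies of the prefix $\{e_0,\dots,e_{l-1}\}$,
- $2(d_l-d_{l-1})_+$ copies of the suffix $\{e_l,\dots,e_{\nu+1}\}$.

This gives prefixes $J_1,\dots,J_{3D}$ and suffixes $J'_1,\dots,J'_{2D}$. If $e_l$ lies in $\alpha_l$ of the prefixes and $\beta_l$ of the suffixes, then for $0\le l\le\nu+1$,

$$\frac{\alpha_l}3+\frac{\beta_l}2=\sum_{k>l}(d_{k-1}-d_k)_++\sum_{k\le l}(d_k-d_{k-1})_+=D+d_l.\tag{3.4}$$

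Let $G=\{g_1,\dots,g_{3D}\}$ and $G'=\{g'_1,\dots,g'_{2D}\}$ be new elements, and let $E=P\cup\{e_0,e_{\nu+1}\}\cup G\cup G'$. The list $\mathcal H$ and its weights $w$ are given below. We realize these sets by half-planes in §3.1.3.

| Type | Set $H$ | Weight $w_H$ |
|---|---|---|
| 1 | $R\cup\{e_0,e_{\nu+1}\}$, for $R\in\mathcal R$ | $1/K$ |
| 2 | $J_i\cup\{g_i\}$, for $i\le3D$ | $1/(3K)$ |
| 3 | $G$ | $1-1/(3K)$ |
| 4 | $J'_i\cup(G'\setminus\{g'_i\})$, for $i\le2D$ | $1/(2K)$ |
| 5 | $G'$ | $1-(2D-1)/(2K)$ |

Every weight is at least $1/(3K)$, and the weights sum to

$$\tau=3+\frac1{6K}.$$

The sets containing $e_l$ have total weight $(m-d_l+D+d_l)/K=1$, by (3.4). The sets containing $g_i$, or $g'_i$, also have total weight 1. Consequently, every $y\in\mathbb R^E$ satisfies

$$y(E)-\tau=\sum_{H\in\mathcal H}w_H\,\big(y(H)-1\big).\tag{3.5}$$

From now on, all costs $c_e$ equal 1.

**Proposition 3.1.** *Let $y$ be feasible for (3.1) or for (3.2), and let $|y(E)-\tau|\le\varepsilon\le1/(432N^2K^2)$. Then $y(p_0)>0$, and (2.5) satisfies each equation of (2.1) with error at most $1728N^2K^2\varepsilon$.*

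*Proof.* The terms on the right of (3.5) are all non-negative or all non-positive. With $\delta=3K\varepsilon$, the masses $y(H)$ therefore all lie in $[1,1+\delta]$ or all lie in $[1-\delta,1]$. By the sets of type 1, the masses of the ranges of $\mathcal R$ differ by at most $\delta$.

Each of $\{e_0,e_{\nu+1}\}$, $G$ and $G'$ has mass at most $1+\delta$. Hence

$$y(P)\ge\tau-\varepsilon-3(1+\delta)\ge\frac1{6K}-10K\varepsilon\ge\frac1{12K}.$$

Also $\delta\le1/(144N^2K)\le y(P)/(12N^2)$. Now apply Lemma 2.1. □

**Proposition 3.2.** *The optimal value of (3.1) is at least $\tau$, and that of (3.2) is at most $\tau$. Each equals $\tau$ iff (2.1) is feasible. In that case, (2.5) is a bijection from the optimal solutions to the solutions of (2.1).*

*Proof.* The bounds follow from (3.5). A feasible $y$ attains $\tau$ iff $y(H)=1$ for all $H\in\mathcal H$. Its restriction to $P$ is then balanced, and it is non-zero by Proposition 3.1. By Proposition 2.1, it remains to show that every non-zero balanced vector has exactly one multiple that extends to such a $y$, and that the extension is unique.

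Let $y\in\mathbb R_+^P$ be non-zero and balanced, with common mass $\theta$. Put $\varphi_i=y(J_i\cap P)$ and $\psi_i=y(J'_i\cap P)$, and denote their means by $\bar\varphi$ and $\bar\psi$. Summing the equations of type 2, and those of type 4, shows that all sets of types 2–5 have mass 1 iff

$$\begin{aligned}y(e_0)&=1-\frac1{3D}-\bar\varphi,&\qquad y(g_i)&=\frac1{3D}+\bar\varphi-\varphi_i,\\ y(e_{\nu+1})&=\frac1{2D}-\bar\psi,&y(g'_i)&=\frac1{2D}-\bar\psi+\psi_i.\end{aligned}\tag{3.6}$$

By (3.4),

$$\bar\varphi+\bar\psi=\sum_{l=1}^{\nu}\Big(1+\frac{d_l}D\Big)y(e_l)=y(P)+\frac mD\big(y(P)-\theta\big).$$

Thus, under (3.6), each set of type 1 has mass

$$y(e_0)+y(e_{\nu+1})+\theta=1+\frac1{6D}-\frac KD\big(y(P)-\theta\big).$$

This equals 1 iff $y(P)-\theta=1/(6K)$. Since $0<2\theta\le y(P)$, exactly one scaling of $y$ meets this condition, and after it $y(P)\le1/(3K)$. Then all $\varphi_i$ and $\psi_i$ lie in $[0,1/(3D)]$, so the values (3.6) are non-negative. □

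#### 3.1.3 Coordinates.

Tangents to a parabola can cut off its points one at a time. The next lemma adapts this familiar fact so that the lines also cross a given point set at prescribed places.

**Lemma 3.2.** *Let $W\ge1$ be an integer, and let some integer points in $[-W,W]^2$ be given. Let $t_1,\dots,t_r\in[-W,W]$ be distinct integers, none of which is the first coordinate of a given point. Let $\kappa\in\{1,-1\}$. There are points $g_k=(\xi_k,\eta_k)$, $k=1,\dots,r$, and lower half-planes $H_0,\dots,H_r$ such that:*

1. *$H_0$ contains every $g_k$ and no given point.*
2. *For $i\ge1$, $H_i$ contains exactly those given points that have $\xi>t_i$.*
3. *For $i\ge1$, $H_i$ contains $g_k$ iff $i=k$ (when $\kappa=1$), or iff $i\ne k$ (when $\kappa=-1$).*
4. *$\xi_k>W$ and $\eta_k>\xi_k+W$. The closure of each $H_i$ is disjoint from $\{\xi<-W,\ \eta>0\}$.*

*No given or new point lies on a boundary line. All numerators and denominators are polynomially bounded in $W$.*

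*Proof.* Let $\Omega=10W$ and define

$$\gamma_i=\Omega^{-1}-t_i\Omega^{-3}+\kappa t_i^2\Omega^{-5},\qquad H_i=\{\xi>t_i+\gamma_i\eta\},\qquad H_0=\Big\{\xi>2W+\frac\eta{2\Omega}\Big\},$$

$$\eta_k=\frac{\Omega^5}{\Omega^2-2\kappa t_k},\qquad \xi_k=\eta_k\Big(\Omega^{-1}+\kappa\big(\tfrac12-t_k^2\big)\Omega^{-5}\Big).$$

Both $\gamma_i$ and $\xi_k/\eta_k$ lie between $0.9/\Omega$ and $1.1/\Omega$, and $\eta_k>0.9\,\Omega^3$. These bounds show that all the half-planes are lower ones, and they give claims 1 and 4. A given point has $|\gamma_i\eta|<1\le|\xi-t_i|$, which gives claim 2.

The choice of $\eta_k$ ensures that $1-\eta_k\Omega^{-3}=-2\kappa t_k\eta_k\Omega^{-5}$. Substituting this, we obtain

$$\xi_k-t_i-\gamma_i\eta_k=\kappa\,\eta_k\Omega^{-5}\Big(\tfrac12-(t_i-t_k)^2\Big).$$

The last factor is positive for $i=k$ and negative otherwise, which gives claim 3. □

**Proposition 3.3.** *The set system $(E,\mathcal H)$ is realized by points and lower half-planes, with no point on a boundary line. The coordinates are rational, with numerators and denominators bounded by $N^{O(1)}$.*

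*Proof.* Start from (3.3), and place $e_0$ at $(-2X,-4X^2)$ and $e_{\nu+1}$ at $(2X,-4X^2)$. Both points lie at least 1 below every line of Lemma 3.1, so the sets of type 1 are realized.

Next, separate the first coordinates. Let $Y=X(3D+1)(\nu+1)$. Move each $e_l$ from $(\xi,\eta)$ to $(Y\xi+(3D+1)l,\ \eta)$, and divide all slopes by $Y$. The height of a line over a point changes by less than 1, so no point meets or crosses a line. All slopes now have absolute value below 1. The first coordinates of $e_0,\dots,e_{\nu+1}$ are integers that increase in steps of at least $3D+1$. Let $W$ be the largest absolute value of a coordinate or intercept.

For a suffix $J'_i$ that starts at $e_l$, choose an integer $t_i$ strictly between the first coordinates of $e_{l-1}$ and $e_l$. The gaps allow these integers to be distinct. Lemma 3.2 with $\kappa=-1$ gives $G'$ and the half-planes of types 4 and 5. The mirror image of this step under $\xi\mapsto-\xi$, applied to the prefixes of the same points $e_0,\dots,e_{\nu+1}$ with $\kappa=1$, gives $G$ and the half-planes of types 2 and 3.

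By claim 4, all points of $G\cup G'$ have $\eta>|\xi|+W$, so they lie above all lines of type 1. By the same claim, $G$ avoids the half-planes of types 4 and 5, and $G'$ avoids those of types 2 and 3. □

### 3.2 Unit Disks.

For unit disks, exchanging points and centers preserves containment. Thus we may again put the variables on the points.

**Proposition 3.4.** *The set system $(E,\mathcal H)$ is realized by points and unit disks whose coordinates are rationals of $O(\log N)$ bits.*

*Proof.* Take the realization of Proposition 3.3 and a small $\gamma>0$. Replace each point $(\xi,\eta)$ by $(\gamma\xi,\ \gamma^2(\eta-\xi^2/2))$. Replace each half-plane $\{\eta<s\xi+t\}$ by the unit disk centered at $(\gamma s,\ \gamma^2(t+s^2/2)-1)$. The squared distance between the new point and the center is

$$1+2\gamma^2(\eta-s\xi-t)+\gamma^4\big(\eta-t-\xi^2/2-s^2/2\big)^2.$$

Here $|\eta-s\xi-t|\ge N^{-O(1)}$, and the coefficient of $\gamma^4$ is at most $N^{O(1)}$. For $\gamma=N^{-c}$ with a sufficiently large integer constant $c$, the point therefore lies in the disk iff $\eta<s\xi+t$. □

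### 3.3 Facility Location.

For facilities $F$ with opening costs $f_i$, cities $C$, and connection costs $c_{ij}$, the usual relaxation is

$$\min\Big\{\sum_{i\in F}\sum_{j\in C}c_{ij}z_{ij}+\sum_{i\in F}f_iy_i\ \Big|\ \sum_{i\in F}z_{ij}=1\ \ (j\in C),\quad0\le z_{ij}\le y_i\Big\}.\tag{3.7}$$

Take $F=P$ and $C=\mathcal R$ from §2. We put the four chains on the four half-axes. With $M=8X^2$, a facility of height $h$ is placed at

$$(M+2h,0),\qquad(0,M+2h),\qquad(-M-h,0),\qquad(0,-M-h)$$

according as it belongs to $A$, $B$, $U$ or $V$. The city $R=R(a,b)$ is placed at the integer point $\big(\frac{3a-b}2,\frac{3b-a}2\big)$ and is given the radius $\rho_R=M+\frac{a+b}2$. Let $c_{eR}$ be the $\ell_\infty$ distance, and set

$$f_e=\sum_{R\in\mathcal R}(\rho_R-c_{eR})_+.$$

**Proposition 3.5.** *The optimal value of (3.7) is at least $\sum_R\rho_R$, with equality iff (2.1) is feasible. Each $c_{eR}$ is also the Euclidean distance rounded to the nearest integer.*

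*Proof.* Along the axis of a facility, its displacement from a city is $\Delta>M-4X\ge4X^2$. Across that axis, it is less than $2X$. So the $\ell_\infty$ distance is $\Delta$, and the Euclidean distance lies in $[\Delta,\Delta+\frac12)$. Computing $\Delta$ shows that $c_{eR}-\rho_R$ equals

$$2(h-a),\qquad2(h-b),\qquad h-\lambda,\qquad h+\lambda$$

for $e$ in $A,B,U,V$, respectively. By (2.2), this number is negative if $e\in R$ and positive otherwise.

For a feasible solution, the objective minus $\sum_R\rho_R$ equals

$$\sum_{R\in\mathcal R}\Big(\sum_{e\in R}(\rho_R-c_{eR})(y_e-z_{eR})+\sum_{e\notin R}(c_{eR}-\rho_R)z_{eR}\Big).$$

This is non-negative. It vanishes iff $z_{eR}=y_e$ for $e\in R$ and $z_{eR}=0$ for $e\notin R$. A feasible solution of that form exists iff some $y\ge0$ gives mass 1 to every range. Apply Proposition 2.1. □

The map $(\xi,\eta)\mapsto\big(\frac{\xi+\eta}2,\frac{\xi-\eta}2\big)$ turns $\ell_\infty$ distances into $\ell_1$ distances, so the same costs arise in the rectilinear plane.

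## 4 Main Results

We consider the following relaxations. In each case the instance is given by coordinates, and the task is to compare the optimal value with a given rational number.

- **(a)** Set cover and set packing with unit costs, for points and lower half-planes.
- **(b)** Set cover and set packing with unit costs, for points and unit disks in the plane.
- **(c)** Facility location in the plane with integer opening costs, under $\ell_1$, $\ell_\infty$ or rounded Euclidean distances.

**Theorem 4.1.** *The linear programming problem of size $\sigma$ reduces, in time $O(\sigma)$ on a RAM, to each of (a)–(c). The output has $O(\sigma)$ objects, each described by $O(\log\sigma)$ bits.*

*Proof.* Correctness follows from Theorem 2.1 and Propositions 3.2–3.5. There are $O(N)$ objects, and all numerators and denominators are bounded by $N^{O(1)}$.

The heights and the range parameters can therefore be radix sorted in $O(N)$ time. One sweep along each chain, keeping the number and the sum of the thresholds passed, yields all $d_l$ and $f_e$. A prefix or suffix is stored by its endpoint. Each remaining number is given by a running sum, a maximum, or a formula with a constant number of operations. □

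**Theorem 4.2.** *Each of (a)–(c) is P-complete under log-space reductions.*

*Proof.* The problems are linear programs of polynomial size, so they are in P. The reductions from (2.1) consist of a constant number of stages. Each stage uses only counting, sorting, summation and arithmetic on $O(\log N)$-bit integers, and so runs in logarithmic space. Apply Theorem 2.1. □

**Remark 1.** The integer cover problem in (a) is much easier. By [14, Lemma 1], its optimum is the least number of runs of consecutive points, in left-to-right order, that cover all points and each lie in one half-plane. (Of points on a common vertical line, only the highest is kept.) Taking longest runs greedily needs logarithmic space. So unless $\mathrm L=\mathrm P$, the relaxation is strictly harder than the problem it relaxes.

**Theorem 4.3.** *Let (2.1) be feasible and let $0<\delta\le1$. For the constructed instances of (a) and (b), any feasible solution with relative error at most $c\,\delta/N^4$ yields, by (2.5), a vector $x\ge0$ that satisfies every equation of (2.1) with error at most $\delta$. Here $c>0$ is an absolute constant.*

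*Proof.* The optimal value is $\tau<4$, and $K=O(N)$. Apply Proposition 3.1 with $\varepsilon=\delta/(1728N^2K^2)$. □

Thus an algorithm for (a) or (b) that achieves relative error $\varepsilon$ on $n$ objects in time $n\log^{O(1)}(n/\varepsilon)$ would solve every feasible system (2.1) to error $\delta$ in time $N\log^{O(1)}(N/\delta)$.

The last lower bound does not depend on the complexity of linear programming.

**Theorem 4.4.** *For every $k\ge1$, each relaxation in (a) and (b) has an instance with $O(k)$ objects whose optimal solution is unique and has a coordinate with denominator at least $2^k$.*

*Proof.* Consider the system (2.1) with the equations $x_0=1$, $x_0+\bar x_0=1$, and

$$x_j+\bar x_j=1,\qquad x'_j+\bar x_j=1,\qquad x_j+x'_j+\bar x_{j-1}=1\qquad(j=1,\dots,k).$$

It has a unique solution, in which $x_j=2^{-j}$. By Proposition 3.2, the constructed relaxation has a unique optimal solution $y$, which is therefore rational. One of its coordinates equals $2^{-k}y(p_0)$, and $0<y(p_0)<1$. □

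**Remark 2.** Dimension two is the lowest in which these relaxations differ from the integer problems. For points and intervals on a line, the constraint matrix has consecutive ones and is totally unimodular.

For facility location on a line, a folklore rounding argument applies. Lay segments of lengths $y_i$ end to end in the order of the facilities, and open those that meet a uniformly random shift of $\mathbb Z$. Facility $i$ is opened with probability at most $y_i$. If $B_{jr}$ is the set of facilities within distance $r$ of city $j$, then the expected connection cost of $j$ is

$$\int_0^\infty\big(1-y(B_{jr})\big)_+\,dr\le\sum_ic_{ij}z_{ij}.$$

Hence (3.7) has an integral optimal solution.
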